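# Achieving Anonymity and Differential Privacy via Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table of personal records can be anonymized by grouping the records into clusters of size at least $r$ and publishing the centers. Aggarwal et al. introduced this method and showed how to nearly minimize its distortion in any metric space. However, the centers can still reveal whether a given person is in the table. We show that the clustering itself can be made differentially private, at the price of a constant factor in the distortion and an additive term in $r$.

For any public metric space with $N$ points, we give an $\epsilon$-differentially private algorithm that runs in time polynomial in $N$ and the table size. With probability $1-\beta$, all its clusters have at least $r$ records, and *every* record moves at most a constant times the radius of its cluster in *any* clustering of minimum size $r+O(\log(N/\beta)/\epsilon)$. This additive term is of optimal order in every finite metric space. With the term $O(\log^2(N/\beta)/\epsilon)$ the factor becomes 3, which no private algorithm can improve on general metrics, whatever its running time.

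For $(\epsilon,\delta)$-privacy we remove the dependence on $N$. In every countable metric space of bounded aspect ratio, the cluster size needed to anonymize a whole table privately agrees, up to logarithmic terms and constant factors in the distortion, with the size needed to locate one isolated cluster. This reduction may take exponential time.

**Keywords:** Privacy, Anonymity, Differential Privacy, Clustering, Approximation Algorithms

## 1. INTRODUCTION

The holder of a table of personal records would like to publish something close to the table without exposing anyone in it. In the $k$-Anonymity model [22], identifying attributes are coarsened until each record looks like $k-1$ others. Aggarwal et al. [1] proposed instead to view the records as points of a metric space, form clusters of at least $r$ points, and publish the centers. They gave a 2-approximation for minimizing the largest radius ($r$-Gather) and a constant-factor approximation for minimizing the sum of cluster size times radius ($r$-Cellular Clustering).

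Large clusters do not by themselves protect their members, because the choice of clusters depends on the data. In Figure 1, someone who knows five of the records learns from the centers whether the sixth is present. Anonymized tables are also open to attacks that need much less knowledge [13].

| Ages in the table | Centers of the optimal 3-Gather clustering |
|---|---|
| 30, 31, 32, 70, 71 | 50.5 |
| 30, 31, 32, 70, 71, 72 | 31 and 71 |

*Figure 1: The centers disclose the presence of one record.*

Differential privacy [8] excludes such inferences. Let $X$ be the public set of possible records, and let a *table* be a finite multiset of points of $X$. A randomized algorithm $\mathcal M$ is *$(\epsilon,\delta)$-private* if

$$\Pr[\mathcal M(D)\in O]\le e^{\epsilon}\Pr[\mathcal M(D')\in O]+\delta$$

for every set $O$ of outputs and all tables $D,D'$ that differ by adding or removing one record. It is *$\epsilon$-private* if $\delta=0$.

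In this paper we ask whether this protection is compatible with the small distortion of an optimal anonymous clustering. Figure 1 shows that one record can change the optimum drastically, so some slack is needed. We require clusters of at least $r$ records, and we compete with clusterings whose clusters have at least $s\ge r$ records. The *stretch* is the worst ratio between the distance a record moves and the radius of its cluster in any such competitor. No additive error in distance is allowed. Our results are the following, where $\beta$ is the failure probability.

1. **Finite spaces.** Let $|X|=N\geq 2$ and $t=\ln(N/\beta)/\epsilon$. An $\epsilon$-private algorithm achieves stretch 11 with $s=r+O(t)$ (Theorem 2.9). In every such space, any finite stretch requires $s\ge r+t/2-1$ (Theorem 2.2).

2. **The best factor is 3.** Stretch 3 is achievable with $s=r+O(\min\{t\ln(N/\beta),\ t+\sqrt{rt}\})$ (Theorem 2.8). When $s=O(r)$, no private algorithm beats 3 on general metrics, even for the largest radius (Theorem 2.3). The factor 2 of [1] is therefore incompatible with privacy.

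3. **All clusters cost about as much as one.** Let $X$ be countable, with aspect ratio $\Delta$. Suppose that a single isolated cluster of $r_0$ records can be located with $(1,\delta_0)$-privacy and constant stretch. Then tables of at most $n$ records can be clustered with $(\epsilon,\epsilon\delta_0)$-privacy, constant stretch, and
$$s=r+O\!\left(\frac{r_0\log n+\log(\log(2\Delta)/(\beta\delta_0))}{\epsilon}\right).$$
Conversely, such an algorithm yields a way to locate a single cluster of $\lceil4\epsilon s\rceil$ records (Theorems 3.4 and 3.5).

The algorithms in the first two items run in time polynomial in $N$ and the table size. Note that $N$ can be exponential in the number of attributes. The third item concerns the attainable cluster size, and its algorithm may take exponential time.

**Comparison with $k$-Anonymity.** Li, Qardaji and Su [18] proved that sampling followed by $k$-anonymization is differentially private if the generalization scheme is fixed independently of the data. Soria-Comas et al. [21] add noise to a microaggregation built on a fixed ordering of the domain. Neither approach competes with the best clustering of the given table. Chawla et al. [4] proposed perturbing each point by roughly the distance to its $s$-th nearest neighbor, and analyzed a different privacy notion for special distributions. Our algorithms attain distortion of this order, with differential privacy, on every table. Section 2.4 also compares against optimal suppression and generalization.

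**Comparison with private clustering.** Private algorithms for $k$-median and $k$-means [7, 14, 15, 16] bound a total cost, with an additive error that grows with $k$ and with the diameter of the space. For general metrics, Ghazi et al. [14] obtain a constant factor with additive error $O(k\log(Nn/\beta)/\epsilon)$ times the diameter. Feldman et al. [12] give instance-optimal bounds on average displacement, losing polylogarithmic factors through a tree embedding. These results do not control the cluster sizes or the distortion of each record. Without privacy, a per-record guarantee for $r$-Gather was given by Epasto et al. [11]. We know of no earlier private algorithm for $r$-Gather with a bounded approximation ratio.

Section 2 treats finite spaces, starting with the lower bounds. Section 3 gives the reduction to a single cluster, and Section 4 concludes.

## 2. PRIVATE r-GATHER CLUSTERING

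Throughout, $0<\epsilon\le1$, $0<\beta\le1/2$, and $1\le r\le s$ are integers. We write $B(z,R)$ for the closed ball of radius $R$ about $z\in X$, and $D+x$ for the table $D$ with one more record at $x$. Records at the same point count as different records. For a record $x$ of a table with at least $s$ records, let

$$\kappa_s(x)=\inf\{R:\text{ some ball } B(z,R)\text{ contains }x\text{ and at least }s\text{ records in all}\}.$$

**Definition 2.1.** *A* release *is a set $S\subseteq X$ of centers with a map $\phi:X\to S$, or the empty output. The cluster of a center consists of the records mapped to it. An algorithm is an* $(r,s,c)$-anonymizer *if, on every table with at least $s$ records, its release satisfies both of the following with probability at least $1-\beta$:*

*(1) every center has at least $r$ records in its cluster;*

*(2) $d(x,\phi(x))\le c\,\kappa_s(x)$ for every record $x$.*

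Privacy is required on all tables, including small ones.

Consider any clustering with centers in $X$ and minimum size $s$. The cluster containing $x$ has radius at least $\kappa_s(x)$. Hence (2) bounds the largest radius by $c$ times the $s$-Gather optimum $OPT_s$. It also bounds the total distortion by $c$ times the optimal $s$-Cellular cost. Noisy cluster sizes and noisy counts of sensitive values can be appended to a release by the Laplace mechanism, at a further privacy cost of $\epsilon$.

We use the following standard facts [9]:

- Privacy parameters add under adaptive composition and are unaffected by post-processing.
- An $(\epsilon,\delta)$-private algorithm satisfies the privacy inequality with parameters $(j\epsilon,\ je^{j\epsilon}\delta)$ for tables that are $j$ additions or removals apart.
- Adding independent Laplace noise of scale $1/\epsilon$ to the counts of disjoint sets is $\epsilon$-private.

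We also use the tail bounds for a binomial variable $Z$ with mean $a$:

$$\Pr[Z> a+\sqrt{2aL}+L]\le e^{-L},\qquad \Pr[Z< a-\sqrt{2aL}]\le e^{-L}.\tag{1}$$

Running times count arithmetic operations and draws from elementary distributions at unit cost. In the rest of this section, $|X|=N$ is finite.

### 2.1 Lower Bounds

We first bound the gap between $s$ and $r$. Let $N\ge2$, and consider an $\epsilon$-private $(r,s,c)$-anonymizer. Let $D$ have $s$ records at every point. Let $D_z$ be the same table with only $r-1$ records at $z$.

A record at a point of multiplicity $s$ has $\kappa_s=0$ and cannot move. So a successful release has $S=X$ on $D$, and $S=X\setminus\{z\}$ on $D_z$. By privacy, on input $D$ each of the $N$ outcomes $S=X\setminus\{z\}$ has probability at least $(1-\beta)e^{-\epsilon(s-r+1)}$. These outcomes are all failures on $D$, so their total probability is at most $\beta$. This proves the following.

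**Theorem 2.2.** *In every metric space with $N\ge2$ points and for every finite $c$, an $\epsilon$-private $(r,s,c)$-anonymizer satisfies*

$$s-r+1\ \ge\ \frac1\epsilon\ln\frac{N(1-\beta)}{\beta}\ \ge\ \frac{\ln(N/\beta)}{2\epsilon}.$$

Next we bound the stretch, using no complexity assumption.

**Theorem 2.3.** *For every integer $K\ge1$ there are a finite metric space and a $\delta>0$ with the following property. For all large $r$ and all $s\in[r,Kr]$, no $(1,\delta)$-private algorithm produces clusters of size at least $r$ and radius less than $3\,OPT_s$ with probability at least $1/2$ on every table with $OPT_s=1$.*

Proof. Set $k=2K+1$, $q=8k$, $\theta=3^{-k}/2$, $w=40/\theta$ and $\delta=1/(2w)$, and let $r>q$.

We build a graph on vertices $u_1,\dots,u_q$ together with two vertices $v_J,x_J$ for every $J\subseteq[q]$ of size $q/2$. The vertex $v_J$ is adjacent to $x_J$ and to each $u_j$ with $j\in J$. The shortest-path metric has diameter at most 6. Our space consists of $w$ copies of it, with distance 10 between points of different copies.

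Choose $\mathbf J=(J_1,\dots,J_w)$ uniformly at random. The table $D_{\mathbf J}$ has $\lceil 2s/q\rceil$ records at each $u_j$ of each copy, and one record at $x_{J_i}$ in copy $i$. The centers $v_{J_i}$ and $v_{[q]\setminus J_i}$ show that $OPT_s=1$.

Say that $S$ *covers* $x_J$ if it contains a point at distance less than 3 from $x_J$. That point must be $x_J$, $v_J$, or some $u_j$ with $j\in J$. Each copy holds at most $2s+q+1\le kr$ records. So a successful release has at most $k$ centers in each copy and covers every $x_{J_i}$. Let $P$ be the probability that $S$ has these two properties.

Fix at most $k$ centers in one copy. A random $J$ avoids the indices of the $u_j$ among them with probability at least $\prod_{i<k}\frac{q/2-i}{q-i}\ge3^{-k}$. The probability that $v_J$ or $x_J$ is a center is at most $k/\binom{q}{q/2}\le k/16^k\le\theta$. So $x_J$ is uncovered with probability at least $\theta$.

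Let $G_i(\mathbf J)$ be the set of releases that cover $x_{J_j}$ for every $j\ne i$ but do not cover $x_{J_i}$. Obtain $\mathbf J'$ from $\mathbf J$ by resampling $J_i$. The output on $D_{\mathbf J}$ lies in $G_i(\mathbf J')$ with probability at least $\theta P$. The two tables are at most two steps apart, so the output on $D_{\mathbf J'}$ lies in $G_i(\mathbf J')$ with probability at least $e^{-2}\theta P-2\delta$.

Now $\mathbf J'$ has the same distribution as $\mathbf J$, and $G_1(\mathbf J),\dots,G_w(\mathbf J)$ are disjoint. Hence $w(e^{-2}\theta P-2\delta)\le1$, which gives $P\le 2e^2/40<1/2$. □

### 2.2 Upper Bound

Our algorithm sees the table only through *tests*. A test is a set $B\subseteq X$, and it either passes or fails. The answers are *correct* if every test containing fewer than $r$ records fails and every test containing at least $s$ records passes.

The procedure below is the greedy ball selection used for online medians [19] and density nets [3]. The resulting factor 3 also appears in non-private gathering with prescribed center sites [2].

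**Algorithm:**

*(Greedy Step)* Start with $S=\emptyset$. Go through the at most $N^2$ pairs $(z,R)$, where $z\in X$ and $R$ is a distance from $z$ to a point of $X$, in nondecreasing order of $R$. If $d(z,S)\le2R$, skip the pair. Otherwise test $B(z,R)$. If it passes, add $z$ to $S$ and set $R_z=R$.

*(Assignment Step)* Map each point of $X$ to its nearest center, breaking ties by a fixed rule.

**Lemma 2.4.** *Each test is disjoint from all earlier tests that passed. If the answers are correct and the table has at least $s$ records, the release satisfies (1) and (2) of Definition 2.1 with $c=3$.*

Proof. When $B(z,R)$ is tested, every earlier center $u$ has $d(z,u)>2R\ge R+R_u$. This proves disjointness.

It also shows that distinct centers satisfy $d(u,v)>2\max(R_u,R_v)$. So every point of $B(u,R_u)$ is strictly nearer to $u$ than to any other center. This ball passed, and so the cluster of $u$ has at least $r$ records.

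Let $B(z,R)$ contain $x$ and at least $s$ records, with $R=\kappa_s(x)$. The pair $(z,R)$ was either skipped or passed. In both cases $d(z,S)\le2R$, and hence $d(x,S)\le3R$. □

Call a procedure *disjoint* if each test is determined by the earlier answers and is disjoint from all earlier tests that passed. A record then lies in at most one passed test. It may lie in many failed tests, and together these can be strong evidence that it is absent.

Kaplan, Mansour and Stemmer [17], building on [15], answer such tests with additive error but need $\delta>0$; see also [6]. Ghazi et al. [14] achieve $\delta=0$ by sampling the table, so their error grows with the threshold $r$. We obtain additive error and $\delta=0$ together. The idea is to mute each point of $X$, with tiny probability, for a random initial period. Any long run of failures at a point then has an explanation that does not involve the data.

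**Lemma 2.5.** *A disjoint procedure with at most $M$ tests can be answered $\epsilon$-privately, and correctly with probability at least $1-\beta$, provided that $s\ge r+\frac4\epsilon\ln^2(3MN/\beta)$.*

Proof. Put
$$\mu=\frac{\beta}{3N},\qquad \eta=\frac{\beta}{3M},\qquad L=\ln\frac M\mu>1,\qquad \lambda=1+\frac\epsilon L.$$
Independently for each $z\in X$, let $\tau_z=0$ with probability $1-\mu$, and otherwise let $\tau_z$ be uniform in $\{1,\dots,M\}$. The $i$-th test $B_i$ is *muted by $z$* if $z\in B_i$ and $i\le\tau_z$. A muted test fails. Any other test passes with probability $1-e^{-w_i}$, where
$$w_i=\eta\,\lambda^{|D\cap B_i|-r}.$$

*Correctness.* With probability at least $1-\beta/3$, all $\tau_z$ are zero. Condition on this. A test with fewer than $r$ records passes with probability at most $w_i\le\eta$. Since $\ln\lambda\ge\epsilon/(2L)$, we have $\lambda^{s-r}\ge e^{2L}\ge\eta^{-2}$. So a test with at least $s$ records fails with probability at most $e^{-1/\eta}\le\eta$. A union bound over the tests proves correctness.

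*Privacy.* We compare $D$ with $D+x$. Fix a sequence of answers, which determines the tests, and fix $\tau_z$ for all $z\ne x$. If one of these points mutes a passed test, the sequence has probability zero on both tables. Assume that this does not happen.

Let $j$ be the number of tests before the passed test that contains $x$. If there is no such test, let $j=M$. By disjointness, all failed tests containing $x$ have index at most $j$. On $D$, the probability of the sequence is $G\cdot P\cdot\mathbb E[Y]$, with the following factors:

- $G$ is the product of the answer probabilities of the tests that do not contain $x$.
- $P=1-e^{-w_{j+1}}$ if a passed test contains $x$, and $P=1$ otherwise.
- $Y=\mathbf 1[\tau_x\le j]\exp(-\sum_i w_i)$. The sum is over the tests with $\tau_x<i\le j$ that contain $x$ and are not muted by another point. The expectation is over $\tau_x$.

Adding the record $x$ multiplies $w_i$ by $\lambda$ exactly for the tests that contain $x$. Thus $G$ is unchanged and $Y$ becomes $Y^\lambda$. By concavity, $P$ is multiplied by a factor in $[1,\lambda]$.

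We have $0\le Y\le1$. Moreover $Y=1$ when $\tau_x=j$, so $\mathbb E[Y]\ge\mu/M=e^{-L}$. Jensen's inequality now gives
$$\mathbb E[Y]\ \ge\ \mathbb E[Y^\lambda]\ \ge\ \mathbb E[Y]^\lambda\ \ge\ e^{-L(\lambda-1)}\,\mathbb E[Y]\ =\ e^{-\epsilon}\,\mathbb E[Y].$$
The probability of the sequence therefore changes by a factor in $[e^{-\epsilon},\lambda]\subseteq[e^{-\epsilon},e^\epsilon]$. Averaging over the other $\tau_z$ completes the proof. □

For small $r$, the sampling method of [14] is better. The next lemma is their Lemma 3.1 with an additive term, which we need in Section 3.

**Lemma 2.6.** *Suppose that $\Pr[\mathcal M(E+x)\in O]\le4\Pr[\mathcal M(E)\in O]+\delta$ for all $E$, $x$ and $O$. Keep each record independently with probability $p=\epsilon/3$, and run $\mathcal M$ on the kept records. The resulting algorithm is $(\epsilon,p\delta)$-private.*

Proof. Let $a$ and $a'$ be the probabilities of $O$ on $D$ and on $D+x$. Conditioning on whether $x$ is kept gives $(1-p)a\le a'\le(1+3p)a+p\delta$. Finally, $1-p\ge e^{-\epsilon}$ and $1+3p\le e^\epsilon$. □

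**Lemma 2.7** (following [14]). *Suppose that a disjoint procedure makes at most $M$ tests, all from a fixed family of at most $M$ sets. Let $L=\ln(3M/\beta)$. The procedure can be answered $\epsilon$-privately, and correctly with probability at least $1-\beta$, provided that $\sqrt s\ge\sqrt r+6\sqrt{L/\epsilon}$.*

Proof. Draw a sample $E$ as in Lemma 2.6, and set $h=pr+\sqrt{2prL}+L$. Let a test $B$ pass with probability $\min\{1,\ e^{-L}2^{|E\cap B|-h}\}$.

Adding a record to $E$ makes no failure more likely. It affects at most one passed test, whose probability at most doubles. Lemma 2.6 therefore gives privacy.

The hypothesis implies $\sqrt{ps}-\sqrt{pr}\ge3\sqrt L$, and hence $ps-\sqrt{2psL}\ge h+2L$. By (1), the following holds except with probability $Me^{-L}$. Every set of the family with fewer than $r$ records has at most $h$ sampled records, and every set with at least $s$ records has at least $h+2L$. Sets of the second kind then always pass. Each test of the first kind passes with probability at most $e^{-L}$. The total error probability is at most $2Me^{-L}\le\beta$. □

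Lemmas 2.4, 2.5 and 2.7, with $M=N^2$, give the following theorem.

**Theorem 2.8.** *Let $\ell=\ln(6N^3/\beta)$. Every $N$-point metric space has an $\epsilon$-private $(r,s,3)$-anonymizer, running in time polynomial in $N$ and the table size, whenever*
$$s\ge r+4\ell^2/\epsilon\qquad\text{or}\qquad\sqrt s\ge\sqrt r+6\sqrt{\ell/\epsilon}.$$

### 2.3 The Optimal Additive Term

For $r=O(\ell/\epsilon)$, Theorem 2.8 already matches Theorem 2.2. To match it for all $r$, we first form clusters of half the required size and then merge those that fall short. Assume $s\ge r+145\ell/\epsilon$.

*(Clustering Step)* Run the algorithm of Section 2.2 with minimum size $\lceil r/2\rceil$, using Lemma 2.7 with parameters $\epsilon/2$ and $\beta/2$. The lemma applies because
$$\left(\sqrt{\lceil r/2\rceil}+6\sqrt{2\ell/\epsilon}\right)^2\le r+1+144\ell/\epsilon\le s.$$
If there is at most one center, output this release.

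*(Counting Step)* Add Laplace noise of scale $2/\epsilon$ to each cluster size. Call a center *short* if its noisy size is below $r+2\ell/\epsilon$.

*(Merging Step)* Order the unordered pairs of centers by distance, breaking ties by a fixed rule. Let $e(u)=\{u,\pi(u)\}$ be the first pair containing $u$. Process the centers in nonincreasing order of $e(u)$. If $u$ is short and nothing has yet been merged into it, close $u$ and map all its points to $\pi(u)$.

**Theorem 2.9.** *If $s\ge r+145\ell/\epsilon$, this procedure is an $\epsilon$-private $(r,s,11)$-anonymizer running in time polynomial in $N$ and the table size.*

Proof. Privacy follows by composition. With probability at least $1-\beta$, the Clustering Step succeeds and every noise term is at most $2\ell/\epsilon$ in absolute value. Then short centers have fewer than $s$ records, and all other centers have at least $r$.

Suppose that $u$ is closed, and let $v=\pi(u)$. We claim that $v$ is never closed. If $v$ is processed after $u$, it has already received a cluster and stays open. Suppose that it is processed before $u$. Since $e(v)$ is no later than $e(u)$ in the order of pairs, we must have $e(v)=e(u)$, so $\pi(v)=u$. Closing $v$ would then have kept $u$ open. This proves the claim.

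Thus every remaining center either is not short or holds at least two of the original clusters. In both cases it has at least $r$ records.

Let $x$ be a record of a closed center $u$, and let $\kappa=\kappa_s(x)$. The ball defining $\kappa$ has at least $s$ records, so it contains a record $y$ of another center $u'$. The same ball shows that $\kappa_s(y)\le\kappa$. Hence
$$d(u,\pi(u))\le d(u,x)+d(x,y)+d(y,u')\le3\kappa+2\kappa+3\kappa,$$
and $d(x,\pi(u))\le11\kappa$. All other records keep their centers. □

### 2.4 Cellular Clustering and k-Anonymity with Outliers

Lemma 2.5 does not use the metric. Let a public family of $M$ *cells* be given, each a subset of $X$ with a nonnegative cost. An *anonymization* assigns each record to a cell containing it, and the record pays the cost of that cell. Balls priced by their radii give Cellular Clustering without setup costs. Generalized rows priced by their information loss give $k$-Anonymity.

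We go through the cells in nondecreasing order of cost, much as in private set cover [15]. For each cell we test the part outside all previously published cells, and we publish the cell if the test passes. This procedure is disjoint, so we answer it by Lemma 2.5. A record is assigned to the first published cell that contains it, if there is one.

**Theorem 2.10.** *Let $s\ge r+\frac4\epsilon\ln^2(3MN/\beta)$ and $0<\gamma<1$. The published list is $\epsilon$-private. On a table of $n$ records, the following holds with probability at least $1-\beta$. Every published cell receives at least $r$ records. Moreover, for any anonymization with at least $s/\gamma$ records in each used cell, some set of at least $(1-\gamma)n$ assigned records has total cost no greater than that anonymization.*

Proof. Assume that the answers are correct. The bound on the sizes is then immediate. Also, once a cell has been processed, it contains fewer than $s$ unassigned records.

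The competing anonymization uses $k\le\gamma n/s$ cells. For any $a$, suppose that it assigns $n_a$ records at cost at most $a$. After we have processed all cells of cost at most $a$, at least $n_a-ks$ records are assigned. So for $i\le n-ks$, our $i$-th smallest cost is at most its $(i+ks)$-th smallest cost. Summing over $i$ proves the claim. □

## 3. CLUSTERING IN LARGE SPACES

Theorem 2.2 shows that $\epsilon$-privacy must pay for $\log N$. With $\delta>0$ the cluster size can be much smaller, and $X$ can be infinite. We now show that it is governed by the simplest instance of the problem, in which the whole table is one cluster of known diameter.

Let $X$ be countable, with all nonzero distances in $[1,\Delta]$. Let $\Lambda=\{0,1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}\}$ be the set of *scales*. In this section $c\ge1$ and $0<\delta_0\le1/e$. Anonymizers are required to be private and accurate on tables of at most $n$ records, where $n\ge2$ is public.

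**Definition 3.1.** *A* $(c,r_0,\delta_0)$-locator, *for an integer $r_0\geq1$, is a family of $(1,\delta_0)$-private algorithms $A_\rho$, $\rho\in\Lambda$, each mapping tables to points of $X$. For every table $T$ with at least $r_0$ records and diameter at most $\rho$, it satisfies*
$$\Pr[\,T\subseteq B(A_\rho(T),c\rho)\,]\ge1/2.$$

**Comparison with prior work on locating clusters.** Nissim, Stemmer and Vadhan [20] showed how to locate one cluster privately in Euclidean space. Repeating such a procedure under the composition theorems makes the required size grow with the number of clusters. Other methods use the geometry of Euclidean space [7] or assume well-separated clusters [5, 23]. We make neither assumption.

The obstacle is that the records must be grouped before a locator can be called, and the grouping may itself leak. For example, a group formed from the neighbors of a record $x$ can reveal $x$ even if $x$ is left out of it. We therefore let *all* sets of small diameter compete. This family is closed under deleting a record, apart from its smallest members, and that will make it private. The selection is a repeated exponential mechanism [14, 15] whose candidates depend on the data.

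### 3.1 From One Cluster to All Clusters

We first construct a small set $S$ that passes near every record. The input is a sample $E$ of the table. Put
$$\eta=\frac{\delta_0}{(n+|\Lambda|)\,n^{r_0}}.$$

**Algorithm:**

Start with $S=\emptyset$ and $\rho=0$. A record $x$ of $E$ is *alive* if $d(x,S)>c\rho$. A *group* is a set of at least $r_0$ alive records with diameter at most $\rho$. For a group $T$ and a point $y\in X$, define
$$a(T,y)=\Pr[A_\rho(T)=y]\cdot\mathbf 1[T\subseteq B(y,c\rho)],$$
$$w_E(y)=\eta\sum_{T}a(T,y),\qquad Z_E=1+\sum_y w_E(y).$$
In each step, do one of the following.

*(Select)* With probability $\eta\,a(T,y)/Z_E$, choose the pair $(T,y)$ and add $y$ to $S$.

*(Advance)* With probability $1/Z_E$, move to the next scale. After the last scale, output $S$.

A step can be carried out by rejection sampling, with $A_\rho$ as a black box. The groups are never published. By Definition 3.1, every group satisfies
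$$1/2\le\sum_y a(T,y)\le1.\tag{2}$$
A selection kills every record of its group, and dead records stay dead. So $|S|\le n$, and there are at most $n+|\Lambda|$ steps.

**Lemma 3.2.** *Let $E'=E+x$ have at most $n$ records. For every set $O$ of outputs,*
$$\Pr_{E'}[S\in O]\le(1+e)\Pr_E[S\in O]+3\delta_0.$$

Proof. Fix the current $S$ and $\rho$. The groups of $E'$ that avoid $x$ are exactly the groups of $E$. Hence $w_{E'}=w_E+v$, where $v(y)=\eta\sum_{T\ni x}a(T,y)$. In particular, $Z_{E'}\ge Z_E$. Define the excess
$$b(y)=\max\{0,\ v(y)-e\,w_E(y)\}.$$

We first bound the total excess. Let $T$ be a group containing $x$ with $|T|>r_0$. Then $T-x$ is a group of $E$, and different $T$ give different groups $T-x$. Any ball containing $T$ contains $T-x$, so
$$a(T,y)-e\,a(T-x,y)\le\max\{0,\ \Pr[A_\rho(T)=y]-e\Pr[A_\rho(T-x)=y]\}.$$
By the privacy of $A_\rho$, the right side sums over $y$ to at most $\delta_0$. By (2), this is at most $2\delta_0\sum_y a(T,y)$. There are at most $n^{r_0}$ groups of size exactly $r_0$, and each has total weight at most $\eta$. Therefore
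$$\sum_y b(y)\le\eta\,n^{r_0}+2\delta_0\sum_y v(y).\tag{3}$$

In the run on $E'$, whenever $y$ is selected, mark the step as *exposed* with probability $b(y)/w_{E'}(y)$. Divide (3) by $Z_{E'}\ge1$. Given the past, a step is exposed with probability at most $\eta n^{r_0}$ plus $2\delta_0$ times the probability that it selects a group containing $x$. Such a group is selected at most once in a run. Summing over the steps, the probability that some step is exposed is at most
$$(n+|\Lambda|)\,\eta\,n^{r_0}+2\delta_0=3\delta_0.$$

Now fix a *transcript*, that is, a sequence of selected points and advances. It determines $S$ and $\rho$ at every step. Call the selection of $y$ a *hit* if $x$ is alive at that step and $d(x,y)\le c\rho$. A hit kills $x$, so the transcript has at most one hit.

On $E'$, the probability of selecting $y$ without exposure is $(w_E(y)+v(y)-b(y))/Z_{E'}$. For a hit, this is at most $(1+e)w_E(y)/Z_E$. For any other selection we have $v(y)=0$, and it is at most $w_E(y)/Z_E$. An advance has probability $1/Z_{E'}\le1/Z_E$.

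So the probability of producing the transcript on $E'$ with no exposed step is at most $1+e$ times its probability on $E$. Summing over the transcripts that lead to $O$ proves the lemma. □

For a record $x$ of the full table $D$, let $Q_x$ be a set of $s$ records that contains $x$ and has the least possible diameter. Call this diameter $\sigma(x)$, and note that $\sigma(x)\le2\kappa_s(x)$. Put
$$q=2r_0+\left\lceil\log_2\frac{16(n+|\Lambda|)}{\eta\beta}\right\rceil=O\!\left(r_0\log n+\log\frac{|\Lambda|}{\beta\delta_0}\right).$$

**Lemma 3.3.** *Let $E$ keep each record of $D$ with probability $p=\epsilon/6$, and let $|D|\ge s\ge48q/\epsilon$. With probability at least $1-\beta/2$, every record $x$ of $D$ satisfies $d(x,S)\le3c\,\sigma(x)$.*

Proof. We have $ps\ge8q$. By (1) with $L=ps/8$, each $Q_x$ has fewer than $q$ sampled records with probability at most $e^{-q}\le\beta/(4n)$.

Call an advance *premature* if it is made while some $q$ alive records have diameter at most $\rho$. Since $q\ge2r_0$, at least $2^{q-1}$ subsets of these records are groups. Then (2) gives $Z_E\ge\eta2^{q-2}$. The probability that some step is a premature advance is thus at most $(n+|\Lambda|)\cdot4/(\eta2^q)\le\beta/4$.

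Suppose that every $Q_x$ has at least $q$ sampled records and that no advance is premature. For a record $x$, choose a scale $\rho$ with $\sigma(x)\le\rho\le2\sigma(x)$. When the algorithm leaves this scale, some sampled record of $Q_x$ is dead, and so lies within $c\rho$ of $S$. Hence $d(x,S)\le\sigma(x)+c\rho\le3c\,\sigma(x)$. □

By Lemmas 3.2 and 2.6, computing $S$ from this sample is $(\epsilon/2,\ \epsilon\delta_0/2)$-private. We may now treat $S$ as a public metric space with at most $n$ points. If $S$ is empty, we give the empty output.

Otherwise, let $\psi$ map each point of $X$ to a nearest point of $S$. Run the algorithm of Theorem 2.9 on the table $\psi(D)$ in the space $S$, with parameters $\epsilon/2$ and $\beta/2$. This requires only $s-r\ge290\ln(12n^3/\beta)/\epsilon$. Publish its centers, and its map composed with $\psi$. For fixed $S$, adjacent tables have adjacent images under $\psi$, so the whole procedure is $(\epsilon,\epsilon\delta_0)$-private.

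With probability at least $1-\beta$ both stages succeed, and then every cluster has at least $r$ records. To bound the distortion of $x$, note that each $y\in Q_x$ has $\sigma(y)\le\sigma(x)$. So $\psi$ moves each such record by at most $3c\,\sigma(x)$, and the $s$ records of $\psi(Q_x)$ lie within $7c\,\sigma(x)$ of $\psi(x)$. The second stage therefore moves $\psi(x)$ by at most $77c\,\sigma(x)$. The total is at most $80c\,\sigma(x)\le160c\,\kappa_s(x)$. We have proved the following.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $X$ be countable with nonzero distances in $[1,\Delta]$, and let it have a $(c,r_0,\delta_0)$-locator. Then it has an $(\epsilon,\epsilon\delta_0)$-private $(r,s,160c)$-anonymizer for tables of at most $n$ records, whenever*
$$s\ge r+\frac C\epsilon\left(r_0\ln n+\ln\frac{|\Lambda|}{\beta\delta_0}\right).$$

### 3.2 The Converse

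**Theorem 3.5.** *Let $\epsilon\le1/2$ and $n\ge s+1/\epsilon$. If $X$ has an $(\epsilon,\epsilon\delta_0)$-private $(r,s,c)$-anonymizer for tables of at most $n$ records, then it has a $(c+1,\lceil4\epsilon s\rceil,3\delta_0)$-locator.*

Proof. Let $g=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$, and let $h=\lceil s/g\rceil\le\lceil4\epsilon s\rceil$. Given $T$, keep its first $h$ records in a fixed ordering of $X$, or all of them if there are fewer. Repeat each kept record $g$ times, which gives at most $s+g\le n$ records. Run the anonymizer and return its first center, or a fixed point if there is none.

Adjacent inputs lead to tables at most $2g\le1/\epsilon$ steps apart. So this algorithm is $(1,e\delta_0)$-private.

Suppose that $|T|\ge h$ and that $T$ has diameter at most $\rho$. The constructed table then has at least $s$ records, each with $\kappa_s\le\rho$. With probability at least $1/2$ the anonymizer succeeds. The returned center is then within $c\rho$ of some record, and hence within $(c+1)\rho$ of all of $T$. □

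### 3.3 Tables with Many Attributes

We apply Theorem 3.4 to the setting described in [1], where a distance on records is assembled from distances on attributes. Let $X=X_1\times\dots\times X_m$, where each $(X_j,d_j)$ is an arbitrary metric space with between 2 and $N_0$ points. Let
$$d(x,y)=\|(d_1(x_1,y_1),\dots,d_m(x_m,y_m))\|$$
for any norm that is monotone on nonnegative vectors. This includes all weighted $\ell_p$ combinations. By Theorem 2.2, $\epsilon$-privacy needs $s-r+1=\Omega(m/\epsilon)$.

**Corollary 3.6.** *Such a space has an $(\epsilon,\epsilon\delta_0)$-private $(r,s,O(1))$-anonymizer for tables of at most $n$ records, with*
$$s-r=O\!\left(\frac1\epsilon\left(\sqrt{m\ln(1/\delta_0)}\,\ln(mN_0)\ln n+\ln\frac{|\Lambda|}{\beta\delta_0}\right)\right).$$

Proof. We construct a locator. Let $\epsilon'=1/(6\sqrt{m\ln(1/\delta_0)})$ and $r_0=4h$, where $h=\lceil C'\ln(mN_0)/\epsilon'\rceil$ for a large constant $C'$. Given $T$, let $T_0$ consist of its first $r_0$ records in a fixed ordering of $X$, or all of them if there are fewer.

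On column $j$ of $T_0$, run the $\epsilon'$-private $(2h+1,3h,3)$-anonymizer with failure probability $1/(2m)$. It exists by the second condition of Theorem 2.8. Let $y_j$ be its first center, or a fixed value if there is none. Return $y=(y_1,\dots,y_m)$.

As a function of $T$, each run is $a$-private with $a=2\epsilon'$. The advanced composition theorem [9, 10] states that $m$ such runs are together $(a\sqrt{2m\ln(1/\delta_0)}+ma(e^a-1),\ \delta_0)$-private. The first parameter is at most $\sqrt2/3+2/9<1$.

Let $|T|\ge r_0$, and let $T$ have diameter at most $\rho$. With probability at least $1/2$ all runs succeed. Each run then has exactly one center, because its clusters hold more than half of $T_0$.

Fix $x\in T_0$, and let $\bar d_j$ be the average of $d_j(x_j,x'_j)$ over $x'\in T_0$. By Markov's inequality, at least $3h$ entries of column $j$ lie within $4\bar d_j$ of $x_j$. So $d_j(x_j,y_j)\le12\bar d_j$. Monotonicity and convexity of the norm give $d(x,y)\le12\rho$, and hence $T\subseteq B(y,13\rho)$. This is a $(13,r_0,\delta_0)$-locator, and Theorem 3.4 applies. □

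## 4. CONCLUSIONS

Clustering was proposed as a way to publish records with little distortion while protecting the people behind them. We have shown that it can meet the standard of differential privacy while keeping every record within a constant factor of its best possible cluster radius, once the competing clusters are slightly larger. For $\epsilon$-privacy, the necessary increase in size is of order $\log(N/\beta)/\epsilon$ in every finite metric space. The best factor on general metrics is 3, against 2 without privacy. For $(\epsilon,\delta)$-privacy, the necessary size is that of the one-cluster problem, up to logarithmic terms.

Three questions remain open. We obtain stretch 3 together with the optimal additive term only for $r=O(\log(N/\beta)/\epsilon)$, and we do not know whether this extends to all $r$. We do not know whether the factor $\ln n$ in Theorem 3.4 is needed. Finally, we do not know whether that reduction can be made to run in polynomial time.
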